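# The Itzykson–Zuber integral of a complex matrix and its adjoint at arbitrary coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-Hermitian ensemble of García-García, Nishigaki and Verbaarschot is built on the integral $\int dU\exp(\mathrm{Tr}\,UCU^\dagger C^\dagger)$, where $C$ is a complex $n\times n$ matrix. We determine its logarithm up to an error $Kn$, with $K$ an absolute constant, for every $n$ and every $C$. The answer is the electrostatic energy of the planar domain that screens the eigenvalues of $C$. The order of the error is optimal. The formula gives the thermodynamic limit at every positive coupling when the eigenvalue distributions converge together with their second moments. It also shows where the analogy with Hermitian matrices ends. For matrices of norm at most one and coupling $t\le 1/4$, perturbations of trace norm $o(n)$ leave the free energy unchanged. For every $t>1/4$ we construct such matrices whose free energy is changed by an exponentially small perturbation of one entry.

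## 1 Introduction

The integral of $\exp(\mathrm{Tr}\,UAU^\dagger B)$ over the unitary group was evaluated by Harish-Chandra and by Itzykson and Zuber [2]. Moshe, Neuberger and Shapiro [3] used the Hermitian case $A=B$ to construct a model of critical level statistics. García-García, Nishigaki and Verbaarschot [1] showed that the evaluation holds for $A=C$, $B=C^\dagger$ with $C$ an arbitrary complex matrix, and obtained from it an ensemble interpolating between Wigner–Dyson, Ginibre and Poisson statistics. Their formula is an identity at finite $n$. This article asks how far it can be carried into the large $n$ limit.

For real spectra the limit is given by Matytsin's hydrodynamical problem [4], as proved by Guionnet and Zeitouni [5]. Explicit solutions are known in only a few cases [6,7]. For complex spectra the integrand oscillates and these methods do not apply. The expansion at small coupling has been studied through monotone Hurwitz numbers [8,9] and the dispersionless Toda hierarchy [10], which also governs the growth of planar domains [11]. Non-Hermitian spherical integrals of spiked type are considered in [12].

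A second line of work concerns point charges inserted into the Ginibre ensemble. Their partition function is a determinant [13], and for a fixed number of merging charges it tends to an Itzykson–Zuber integral [14]. The hole that the charges create is a classical object of potential theory [15], which is also used in the theory of the Laughlin liquid [16]. Closest to our work is that of Rougerie [17]. He expresses the mean-field energy through this hole, and bounds the determinant below by $e^{-O(n)}$ for separated charges that fill it evenly.

We combine the two lines. We prove upper and lower bounds on the integral that agree up to a factor $e^{O(n)}$, with no condition on the size, spacing or multiplicity of the eigenvalues. To our knowledge the resulting limit was not known for complex spectra at arbitrary coupling. For Hermitian $A=B$ it reduces the problem of [4,5] to an obstacle problem, and it replaces the error $o(n^2)$ of [5] by $O(n)$. Uniformity in $C$ matters for [1], where the parameters depend on $n$ in the critical and weakly non-Hermitian regimes.

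The main estimate is formulated in section 2. The upper and lower bounds are proved in sections 3 and 4. Section 5 treats the thermodynamic limit and the ensemble of [1]. Section 6 gives the examples that limit further improvement, and section 7 concludes.

## 2 The integral and its droplet

Let $C$ have eigenvalues $z_1,\dots,z_n$ and let $\Delta$ be the Vandermonde determinant. With normalized Haar measure, the formula of [1] is

$$I_n(C):=\int dU\,e^{\mathrm{Tr}\,UCU^\dagger C^\dagger}=c_n\,\frac{\det\big(e^{z_i\bar z_k}\big)}{|\Delta(z)|^2},\qquad c_n=\prod_{k=0}^{n-1}k!. \tag{1}$$

Stirling's formula gives

$$\log c_n=\tfrac12n^2\log n-\tfrac34n^2+\tfrac n2\log2\pi+O(\log(n+1)). \tag{2}$$

We write $dA=d^2w/\pi$ and $A(E)=\int_EdA$. For measures on the plane we put

$$L^\mu(w)=\int\log|w-x|\,d\mu(x),\qquad \Sigma(\mu,\mu')=\int L^\mu\,d\mu',\qquad\Sigma(\mu)=\Sigma(\mu,\mu).$$

For a set $E$, $\Sigma(E)$ means $\Sigma(1_EdA)$. The letter $K$ denotes absolute constants that may change from line to line.

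We use the following theorem on partial balayage [15]. Let $\mu$ be a finite positive measure of compact support and let $t>0$. There is a compactly supported measure $\nu$ with the same mass as $\mu$ and with $0\le\nu\le t\,dA$, such that

$$u:=2L^{\nu-\mu}\ge0,\qquad \Omega:=\{u>0\}\text{ is open and bounded},\qquad \nu=t\,dA\text{ on }\Omega. \tag{3}$$

If $\mu$ is a finite sum of point masses, then $\Omega$ contains them and $\nu=t1_\Omega\,dA$. We call $\Omega$ the *droplet*. Note that $\nabla^2u=4\pi(\nu-\mu)$.

For the matrix $C$ take $\mu=\sum_i\delta_{z_i}$ and $t=1$, so that $A(\Omega)=n$. Define

$$W(C)=\int_\Omega|w|^2dA-\Sigma(\Omega).$$

**Theorem 1.** *There is an absolute constant $K_0$ such that, for every $n\ge1$ and every complex $n\times n$ matrix $C$,*

$$\Big|\log I_n(C)-W(C)-\tfrac12n^2\log n+\tfrac34n^2\Big|\le K_0n. \tag{4}$$

The proof occupies the rest of this section and the next two.

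### 2.1 A variational formula

**Lemma 1.** *For $\mu,t,\nu$ as in (3),*

$$t\int|w|^2d\nu-\Sigma(\nu)=t\int|w|^2d\mu+\max_\eta\big[\Sigma(\eta)-2\Sigma(\mu,\eta)\big]. \tag{5}$$

*The maximum is over compactly supported $\eta$ with $0\le\eta\le t\,dA$ and with the mass of $\mu$. It is attained only at $\eta=\nu$.*

*Proof.* Since $u$ has compact support, integration by parts gives

$$t\int|w|^2d(\nu-\mu)=t\int u\,dA=\int u\,d\nu=2\Sigma(\nu)-2\Sigma(\mu,\nu).$$

This is (5) with $\eta=\nu$. The value of the bracket at $\nu$ minus its value at $\eta$ is

$$\int u\,d(\nu-\eta)-\Sigma(\nu-\eta).$$

The integral is nonnegative because $\nu\ge\eta$ on $\Omega$. The term $-\Sigma(\nu-\eta)$ is the Coulomb energy of a neutral charge, which is positive unless $\eta=\nu$. ∎

If $\eta\le t\,dA$ has mass $m$, then

$$|\nabla L^\eta|\le t\int_{|w|^2<m/t}\frac{dA}{|w|}=2\sqrt{mt}. \tag{6}$$

By (5) and (6), $W$ is continuous in the eigenvalues. So is $I_n$. It therefore suffices to prove Theorem 1 for distinct eigenvalues.

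For such eigenvalues put

$$G(z)=\det\big(e^{z_i\bar z_k-|z_i|^2/2-|z_k|^2/2}\big),\qquad \mathcal E(z)=-\sum_{i\ne k}\log|z_i-z_k|+2\Sigma(\mu,\nu)-\Sigma(\nu).$$

The function $\pi^{-n}G$ is the $n$-point function of the infinite Ginibre process. The quantity $\mathcal E$ is the Coulomb energy of the charges together with their droplet, with the self-energy of the points omitted. By (1) and (5),

$$\log I_n(C)-W(C)-\log c_n=\log G(z)+\mathcal E(z). \tag{7}$$

In view of (2), Theorem 1 is equivalent to

$$e^{-\mathcal E(z)-Kn}\le G(z)\le e^{-\mathcal E(z)+Kn}. \tag{8}$$

### 2.2 Geometry of the droplet

Let $\Lambda=\sqrt\pi(\mathbb Z+i\mathbb Z)$. Tile the plane by closed squares $Q_p$ of side $\sqrt\pi$ centred at $p\in\Lambda$, so that $A(Q_p)=1$. Write $B(w,r)$ for the open disc.

**Lemma 2.** *At most $Kn$ squares lie within distance $2$ of $\Omega$.*

*Proof.* We claim that $(\mu+\nu)(B(w,2))\ge1/288$ for every $w\in\Omega$. This is clear if $B(w,2)$ contains an eigenvalue or if $B(w,1)\subset\Omega$. Otherwise choose $w_0\in\partial\Omega\cap B(w,1)$. Then $u(w_0)=0$.

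For $w'\in\Omega$ near $w_0$, the function $u(x)-|x-w'|^2$ is harmonic in $\Omega\cap B(w',1/2)$. It is positive at $w'$ and negative on $\partial\Omega$. By the maximum principle, $u\ge1/4$ somewhere on $|x-w'|=1/2$. Letting $w'\to w_0$ gives the same conclusion on $|x-w_0|=1/2$.

Now $u$ is nonnegative and subharmonic near the closed disc $|x-w_0|\le1$, and the Poisson kernel at radius $1/2$ is at most $3$. Hence the mean of $u$ over $|x-w_0|=1$ is at least $1/12$. Jensen's formula and the Cauchy–Schwarz inequality give

$$\frac1{12}\le\int_{\Omega\cap B(w_0,1)}2\log\frac1{|x-w_0|}\,dA(x)\le\big(2A(\Omega\cap B(w_0,1))\big)^{1/2}.$$

This proves the claim. Choose one point of $\Omega$ in each square that meets $\Omega$. The discs of radius $2$ about these points have bounded overlap, and $\mu+\nu$ has mass $2n$. So at most $Kn$ squares meet $\Omega$, and the lemma follows. ∎

Divide the squares of Lemma 2 into *clusters*, the components under adjacency along an edge, and discard any cluster that does not meet $\Omega$. Let $P_j\subset\Lambda$ be the set of centres in cluster $j$. Let $S_j$ be the union of its squares and $V_j$ the interior of $S_j$. The $V_j$ are disjoint, their union contains $\{\mathrm{dist}(\cdot,\Omega)<2\}$, and

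$$\sum_j|P_j|\le Kn. \tag{9}$$

Let $\mu_j,\nu_j$ be the restrictions of $\mu,\nu$ to $V_j$, and let $z^{(j)}$ be the $n_j$ eigenvalues in $V_j$. The function $u_j=u1_{V_j}$ has compact support in $V_j$ and satisfies $\nabla^2u_j=4\pi(\nu_j-\mu_j)$. It follows that $A(\Omega\cap V_j)=n_j$ and $u_j=2L^{\nu_j-\mu_j}$. Thus each cluster is neutral and produces no potential on the others, so

$$\mathcal E(z)=\sum_j\mathcal E(z^{(j)}). \tag{10}$$

**Lemma 3.** *Let $E\subset S_j$ be measurable, with $A(E)=m$ an integer. Up to a null set, $E$ can be divided into cells $E_1,\dots,E_m$ with $A(E_k)=1$ and $\sum_k\Sigma(E_k)\le K|P_j|$.*

*Proof.* A walk around a spanning tree of the cluster visits every square in at most $2|P_j|$ steps. Order the squares by their first visit, and fill the cells successively in this order, splitting a square when necessary. Suppose the first and last squares used by $E_k$ are $s_k$ steps apart along the walk. Then $\sum_ks_k\le2|P_j|$ and

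$$\Sigma(E_k)\le\log\mathrm{diam}\,E_k\le\sqrt\pi\,(s_k+2).$$

Since $m\le|P_j|$, summing over $k$ proves the lemma. ∎

Placing one particle in each cell is a familiar device for Coulomb systems [18]. We use it inside the droplet for the upper bound and outside the droplet for the lower bound.

## 3 The upper bound

Let $e_M(x)=\sum_{k<M}x^k/k!$ and

$$D_N(z)=\frac{\det\big(e_{N+n}(z_i\bar z_k)\big)}{|\Delta(z)|^2}.$$

Ginibre's formula for the $n$-point function of $N+n$ eigenvalues [19,13] reads

$$D_N(z)=\frac1{N!\,c_{N+n}}\int\prod_{i=1}^n|p_\lambda(z_i)|^2\;|\Delta(\lambda)|^2\prod_{a=1}^Ne^{-|\lambda_a|^2}dA(\lambda_a), \tag{11}$$

where $p_\lambda(w)=\prod_a(w-\lambda_a)$.

Apply Lemma 3 to each set $\Omega\cap V_j$. By (9), this divides $\Omega$ into $n$ cells with $\sum_k\Sigma(E_k)\le Kn$. Let $x_1,\dots,x_n$ be independent, with $x_k$ uniform in $E_k$. For every $\lambda$,

$$\mathbb E\log\prod_k|p_\lambda(x_k)|^2-\log\prod_i|p_\lambda(z_i)|^2=\sum_au(\lambda_a)\ge0. \tag{12}$$

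For nonnegative functions $f_x$ on a measure space, Jensen's inequality applied to $f_x/\int f_x$ gives

$$\int\exp(\mathbb E\log f_x)\le\exp\Big(\mathbb E\log\int f_x\Big).$$

Together with (11) and (12), this yields $\log D_N(z)\le\mathbb E\log D_N(x)$. Hadamard's inequality bounds the determinant in $D_N(x)$ by $\prod_ke^{|x_k|^2}$. Therefore

$$\log D_N(z)\le\mathbb E\Big[\sum_k|x_k|^2-\sum_{k\ne l}\log|x_k-x_l|\Big]=W(C)+\sum_k\Sigma(E_k)\le W(C)+Kn.$$

As $N\to\infty$, the left side tends to $\log(I_n(C)/c_n)$. By (7), this proves the upper bound in (8).

## 4 The lower bound

The kernel $e^{z\bar w}$ reproduces the entire functions with finite norm $\|f\|^2=\int|f|^2e^{-|w|^2}dA$. We bound its determinant below by solving interpolation problems. The two tools are standard in the theory of this space: Hörmander's estimate with a singular weight [20] and the Weierstrass $\sigma$-function [21].

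### 4.1 Decoupling of the clusters

Let $H_j$ be the Hilbert space of holomorphic functions on $V_j^+=\{\mathrm{dist}(\cdot,S_j)<1\}$, with norm

$$\|f\|_j^2=\int_{V_j^+}|f|^2e^{-|w|^2}dA.$$

Let $k_j$ be its reproducing kernel. For any finite set of points $x_a\in V_j^+$ put

$$G_j(x)=\det\big(k_j(x_a,x_b)\big)\prod_ae^{-|x_a|^2}.$$

**Lemma 4.** *We have $G(z)\ge9^{-n}\prod_jG_j(z^{(j)})$.*

*Proof.* Given $f_j\in H_j$, define $f=f_j$ on $V_j$. We construct an entire function $F$ such that

$$F(z_i)=f(z_i)\ \text{ for all }i,\qquad\|F\|^2\le9\sum_j\|f_j\|_j^2. \tag{13}$$

Choose a smooth function $0\le\chi\le1$ with $|\bar\partial\chi|\le2$. Take it equal to $1$ within distance $1/2$ of $\Omega$ and to $0$ beyond distance $3/2$. Put $g=f\bar\partial\chi$ and $\psi=|w|^2-u$. Then

$$\nabla^2\psi=4(1-1_\Omega)+4\pi\mu,$$

so $\psi$ is subharmonic. It equals $|w|^2$ outside $\Omega$.

Hörmander's theorem [20] states that, for smooth $\phi$ with $\partial\bar\partial\phi>0$, the equation $\bar\partial v=g$ has a solution with

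$$\int|v|^2e^{-\phi}\,dA\le\int\frac{|g|^2e^{-\phi}}{\partial\bar\partial\phi}\,dA.$$

Apply it to $\psi_\epsilon$, the sum of $\epsilon|w|^2$ and a radial mollification of $\psi$ at scale $\epsilon<1/2$. These weights decrease to $\psi$ as $\epsilon\downarrow0$. On the support of $g$ they satisfy $\psi_\epsilon\ge|w|^2$ and $\partial\bar\partial\psi_\epsilon\ge1$. A weak limit of the solutions in $L^2_{\rm loc}$, followed by monotone convergence, gives $\bar\partial v=g$ with

$$\int|v|^2e^{-\psi}dA\le4\sum_j\|f_j\|_j^2.$$

Near $z_i$ the function $v$ is holomorphic and $e^{-\psi}$ is comparable to $|w-z_i|^{-2}$. Hence $v(z_i)=0$. Also $e^{-\psi}\ge e^{-|w|^2}$ everywhere. Thus $F=\chi f-v$ satisfies (13).

In a reproducing kernel Hilbert space with kernel matrix $\mathsf K$ at the given points, the least squared norm of a function with prescribed values $b$ is $b^\dagger\mathsf K^{-1}b$. So (13) says that

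$$\big(e^{z_i\bar z_k}\big)^{-1}\le9\bigoplus_j\mathsf K_j^{-1},$$

where $\mathsf K_j$ is the matrix of $k_j$ at $z^{(j)}$. Taking determinants proves the lemma. ∎

### 4.2 A single cluster

Fix $j$, and write $P=P_j$, $M=|P|$ and $\kappa=1_{S_j}dA$. We first treat $M$ points, one for each square.

**Lemma 5.** *For any $M$ distinct points $x_a\in S_j$,*

$$\log G_j(x)\ge\sum_{a\ne b}\log|x_a-x_b|-2\sum_aL^\kappa(x_a)+\Sigma(\kappa)-KM. \tag{14}$$

*Proof.* Let $\sigma$ be the Weierstrass function of $\Lambda$. It is entire, its zeros are simple and form $\Lambda$, and $s(w)=|\sigma(w)|^2e^{-|w|^2}$ is $\Lambda$-periodic [21]. For $\xi\in Q_0$ and $p\in P$ define the entire function

$$\ell_p(w)=\frac{\sigma(w-\xi)\,e^{w\bar\xi-|\xi|^2/2}}{w-p-\xi},\qquad |\ell_p(w)|^2e^{-|w|^2}=\frac{s(w-\xi)}{|w-p-\xi|^2}.$$

The last expression is bounded, so $\|\ell_p\|_j^2\le KM$. If $p$ and $p'$ are adjacent, then

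$$|\ell_p-\ell_{p'}|^2e^{-|w|^2}\le K(1+|w-p|)^{-4},$$

so $\|\ell_p-\ell_{p'}\|_j^2\le K$.

Replace the family $(\ell_p)$ by one of its members and the differences along the edges of a spanning tree. This change of basis has determinant $\pm1$. By Hadamard's inequality, the Gram determinant of $(\ell_p)$ in $H_j$ is therefore at most $MK^M\le e^{KM}$.

The Cauchy–Schwarz inequality in the exterior power $\bigwedge^MH_j$ now gives

$$\det\big(k_j(x_a,x_b)\big)\ge e^{-KM}\big|\det\big(\ell_p(x_a)\big)\big|^2.$$

Evaluating the Cauchy determinant, we obtain

$$G_j(x)\ge e^{-KM}\prod_as(x_a-\xi)\;\frac{|\Delta(x)|^2\,|\Delta(P)|^2}{\prod_{a,p}|x_a-p-\xi|^2}.$$

Take logarithms and average over $\xi$ uniform in $Q_0$. By periodicity, each factor $s$ contributes the same finite constant. The denominator contributes exactly $-2\sum_aL^\kappa(x_a)$.

It remains to show that $\log|\Delta(P)|^2=\Sigma(\kappa)+O(M)$. For $p\ne p'$ and independent uniform $\xi,\xi'\in Q_0$,

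$$\Sigma(1_{Q_p}dA,1_{Q_{p'}}dA)-\log|p-p'|=\mathbb E\log\Big|1+\frac{\xi-\xi'}{p-p'}\Big|=O(|p-p'|^{-4}).$$

The last step holds because the law of $\xi-\xi'$ is invariant under multiplication by $i$, so its first three complex moments vanish. These errors sum to $O(M)$, as do the diagonal terms $\Sigma(Q_p)$. ∎

We now complete $z^{(j)}$ to a set of $M$ points. The set $S_j\setminus\Omega$ has $A$-measure $m=M-n_j$. Divide it into cells $E_k$ by Lemma 3, and choose $y_k$ independently and uniformly in $E_k$.

For $y\in S_j$ and $f\in H_j$, the submean inequality applied to $f(w)e^{-(w-y)\bar y}$ on $B(y,1)$ gives

$$\|f\|_j^2\ge(1-e^{-1})|f(y)|^2e^{-|y|^2}.$$

Hence $k_j(y,y)e^{-|y|^2}\le2$. Fischer's determinant inequality then gives

$$G_j(z^{(j)})\ge2^{-m}G_j(z^{(j)},y_1,\dots,y_m).$$

Insert (14) and average over the $y_k$. Their mean measure is $\kappa'=\kappa-\nu_j$. Apart from $-KM$, the right side of (14) averages to

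$$\sum_{i\ne k}\log|z^{(j)}_i-z^{(j)}_k|+2\Sigma(\mu_j,\kappa')+\Sigma(\kappa')-\sum_k\Sigma(E_k)-2\Sigma(\mu_j+\kappa',\kappa)+\Sigma(\kappa).$$

Since $\kappa-\kappa'=\nu_j$, this equals $-\mathcal E(z^{(j)})-\sum_k\Sigma(E_k)$. Therefore

$$\log G_j(z^{(j)})\ge-\mathcal E(z^{(j)})-K|P_j|.$$

Sum over $j$, using Lemma 4, (9) and (10). This gives the lower bound in (8) and completes the proof of Theorem 1. ∎

## 5 The thermodynamic limit

For a probability measure $\mu$ with finite second moment and for $t>0$, define

$$F_t(\mu)=t\int|w|^2d\mu+\sup_\eta\big[\Sigma(\eta)-2\Sigma(\mu,\eta)\big]-\tfrac12\log t-\tfrac34. \tag{15}$$

The supremum is over compactly supported probability measures $\eta\le t\,dA$. By (6), it is $4\sqrt t$-Lipschitz in $\mu$ for the Wasserstein distance $d_1$. If $\mu$ has compact support, Lemma 1 gives

$$F_t(\mu)=t\int|w|^2d\nu-\Sigma(\nu)-\tfrac12\log t-\tfrac34. \tag{16}$$

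Put $\mu_C=n^{-1}\sum_i\delta_{z_i}$ and

$$f_t(C)=\frac1{n^2}\log\int dU\,e^{nt\,\mathrm{Tr}\,UCU^\dagger C^\dagger}.$$

Rescaling (4) by $\sqrt{nt}$ and using the Lipschitz property proves the following.

**Theorem 2.** *For all $n$, all complex $n\times n$ matrices $C$ and all $t>0$,*

$$|f_t(C)-F_t(\mu_C)|\le K_0/n.$$

*If $\mu_{C_n}\to\mu$ weakly and $\int|w|^2d\mu_{C_n}\to\int|w|^2d\mu<\infty$, then $f_t(C_n)\to F_t(\mu)$.*

As a check, let $\mu$ be the semicircle law of variance $v$. Its droplet is the ellipse with semi-axes $\alpha,\beta$ determined by $\alpha\beta=1/t$ and $\alpha^2-\beta^2=4v$. Formula (16) gives

$$F_t=\tfrac12\Big(r-1-\log\frac{1+r}2\Big),\qquad r=\sqrt{1+4t^2v^2},$$

which is the known Hermitian result [6].

Next let $\mu$ be the circular law. For $t\le1$ the measure $\nu$ is uniform on the disc of radius $t^{-1/2}$, and for $t\ge1$ it equals $\mu$. Hence

$$F_t=0\quad(t\le1),\qquad F_t=\tfrac12(t-1-\log t)\quad(t\ge1).$$

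In the rotationally symmetric model of [1], $t$ is the Boltzmann factor $b=e^{-\beta}$. The crossover to Poisson statistics studied there takes place as $b\to1$, at the second-order transition of this free energy.

The general model of [1] has parameters $a_1,a_2,a_3$, with $a_3>0$ and $a_1-|a_2|>a_3$. Its joint eigenvalue density is proportional to

$$e^{-\sum_iq(z_i)}\,G(\sqrt{a_3}\,z),\qquad q(w)=(a_1-a_3)|w|^2+a_2\,\mathrm{Re}\,w^2.$$

By (8), the factor $G$ equals $e^{-\mathcal E+O(n)}$ however the parameters depend on $n$. For fixed parameters there is a simple macroscopic consequence.

**Corollary.** *For fixed parameters as above, the empirical measure of the $z_i/\sqrt n$ satisfies a large deviation principle in the weak topology with speed $n^2$. Up to an additive constant, the rate function is*

$$\int q\,d\mu+\inf_{\eta\le a_3dA}\big[-\Sigma(\mu-\eta)\big].$$

*Here $\eta$ runs over compactly supported probability measures, and the rate is infinite if $\mu$ has infinite second moment or infinite energy.*

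*Proof.* By Theorem 2, the law is the Coulomb gas with potential $q$, tilted by $\exp(n^2\Phi+O(n))$. Here $\Phi$ is the supremum in (15) at $t=a_3$. The untilted gas satisfies a large deviation principle with rate $\int q\,d\mu-\Sigma(\mu)$, up to a constant [22].

Homogeneity of $q$ gives $\mathbb E\exp(\frac12n^2\int q\,d\mu_n)=2^{n(n+1)/2}$ for its empirical measure $\mu_n$. This implies exponential tightness for $d_1$, so the principle holds in that topology. Since $\Phi$ is $d_1$-Lipschitz, the same identity gives the moment condition in Varadhan's lemma [23]. That lemma yields the stated rate. ∎

Thus at order $n^2$ the eigenvalues interact only through the Coulomb cost of exceeding the density $a_3/\pi$.

## 6 Limits of the extension

### 6.1 The size of the error

For $C=0$ the droplet is the disc of radius $\sqrt n$, and the expression inside the absolute value in (4) is exactly zero.

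Now take eigenvalues at mutual distance at least $d\ge2$. The droplet is a union of unit discs, and $\mathcal E=-3n/4$. If $d$ is a sufficiently large absolute constant, Gershgorin's theorem gives $G\ge e^{-n/100}$. By (2) and (7), the same expression is then at least

$$\big(\tfrac12\log2\pi-\tfrac34-\tfrac1{100}\big)n-O(\log n)\ge0.15\,n$$

for large $n$. These eigenvalues fit in a disc of radius $O(\sqrt n)$. So the error in Theorem 1 cannot be reduced to $o(n)$ by adding any function of $n$, even on the scale of Theorem 2 with bounded matrices.

### 6.2 Perturbation of a single entry

For Hermitian matrices of norm at most one, comparison of the integrands gives

$$|f_t(C)-f_t(C')|\le2t\,\|C-C'\|_1/n$$

at every coupling, where $\|\cdot\|_1$ is the trace norm. For complex matrices this stability has a sharp threshold.

**Theorem 3.**

*(a) Let $C,C'$ be complex matrices of operator norm at most one. If $0<t<1/4$, then*

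$$|f_t(C)-f_t(C')|\le\frac1n\Big(2K_0+\frac{5\sqrt t}{1-2\sqrt t}\,\|C-C'\|_1\Big).$$

*At $t=1/4$ the difference tends to zero along any sequence of such pairs with $\|C-C'\|_1=o(n)$.*

*(b) For every $t>1/4$ there are $\gamma>0$ and matrices $C_n,C_n'$ of norm at most one with the following properties for all large $n$. They differ in a single entry, by at most $e^{-\gamma n}$, and $f_t(C_n')-f_t(C_n)\ge\gamma$.*

*Proof.* Let $\mu,\mu'$ be compactly supported probability measures, and let $\nu$ be the balayage of $\mu$. Using $\nu$ as a trial measure for $\mu'$ in (15) gives

$$F_t(\mu')-F_t(\mu)\ge\int h\,d(\mu'-\mu),\qquad h=t|w|^2-2L^\nu. \tag{17}$$

The function $h$ is harmonic in the droplet of $\mu$.

*(a)* Put $R=1/(2\sqrt t)$. We first show that if $\mu$ is supported in $|w|\le R$, then its droplet contains $B(0,R)$. This is a case of an estimate of Sakai [24], and we include a proof.

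By scaling we may take $R=1$ and $t=1/4$. Fix $w$ with $a=|w|^2<1$, and put $x=2/(1+a)$. Since $x>1$ and $xa<1$, the set

$$B=\{\zeta:\ |\zeta-w|^2<x|1-\bar w\zeta|^2\}$$

is a disc containing the closed unit disc. Its Green function with pole at $w$ is

$$g(\zeta)=\log\frac{x|1-\bar w\zeta|^2}{|\zeta-w|^2},$$

and $g\ge\log x$ on the closed unit disc. The function $(x|1-\bar w\zeta|^2-|\zeta-w|^2)/(1-xa)$ vanishes on $\partial B$ and has Laplacian $-4$. Evaluating it at $w$ gives

$$\int_Bg\,dA=\frac{x(1-a)^2}{1-xa}=2(1-a).$$

Since $u\ge0$ on $\partial B$, the Poisson–Jensen formula yields

$$u(w)\ge\int_Bg\,d(\mu-\nu)\ge\log\frac2{1+a}-\frac{1-a}2>0.$$

Hence $w\in\Omega$.

Now let $t<1/4$, so that $R>1$, and take $\mu=\mu_C$, $\mu'=\mu_{C'}$. On $B(0,R)$ we can write $h=\mathrm{Re}\sum_kb_kw^k$. By (6), $|\nabla h|\le2tR+4\sqrt t=5\sqrt t$ there. Cauchy's estimate gives $k|b_k|\le5\sqrt t\,R^{1-k}$. Since $|\mathrm{Tr}\,C'^k-\mathrm{Tr}\,C^k|\le k\|C-C'\|_1$,

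$$\Big|\int h\,d(\mu'-\mu)\Big|\le\frac{5\sqrt t}{1-2\sqrt t}\,\frac{\|C-C'\|_1}n.$$

Apply (17), exchange the roles of $C$ and $C'$, and use Theorem 2. This proves the stated bound.

For the endpoint, note that $F_t(\mu)$ equals $F_1$ of the dilation of $\mu$ by $\sqrt t$. For $\mu$ supported in the unit disc, therefore,

$$|F_t(\mu)-F_s(\mu)|\le|t-s|+4|\sqrt t-\sqrt s|.$$

Apply the bound at coupling $s<1/4$, let $n\to\infty$, and then let $s\uparrow1/4$.

*(b)* Choose $\delta\in(0,1)$ with $t^{-1/2}<2-2\delta$. Put $c=1-\delta$ and $\rho=\delta/2$. Choose $\epsilon\in(0,1)$ with $\epsilon<t\rho^2$, and let $m=\lfloor\epsilon n\rfloor$. Let $J_m$ be the $m\times m$ matrix with ones just above the diagonal and zeros elsewhere, and set

$$C_n=(-\mathbf 1_{n-m})\oplus(c\mathbf 1_m+\delta J_m).$$

Obtain $C_n'$ by adding $\delta2^{-m}$ to the lower left entry of the second block. Both matrices have norm at most one.

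The second block of $C_n'$ has eigenvalues $c+\rho e^{2\pi ik/m}$. The limiting eigenvalue measures are therefore

$$\mu=(1-\epsilon)\delta_{-1}+\epsilon\delta_c,\qquad\mu'=(1-\epsilon)\delta_{-1}+\epsilon\,\omega,$$

where $\omega$ is the uniform probability measure on $|w-c|=\rho$.

The droplet of $\mu$ consists of the two discs $B(-1,\sqrt{(1-\epsilon)/t})$ and $B(c,\sqrt{\epsilon/t})$. The first is disjoint from $|w-c|\le\rho$, and the second lies inside the circle $|w-c|=\rho$. Newton's theorem evaluates the right side of (17):

$$F_t(\mu')-F_t(\mu)\ge\epsilon^2(y-1-\log y)>0,\qquad y=t\rho^2/\epsilon>1.$$

Theorem 2 completes the proof. ∎

### 6.3 Pairs that are not adjoint

The identity (1) has a version for any two complex matrices, but Theorem 2 does not extend in this way. Take $X=\mathrm{diag}(k/n)_{k=0}^{n-1}$ and

$$\int dU\,e^{4\pi n\,\mathrm{Tr}\,UXU^\dagger(iX)}.$$

Both eigenvalue distributions converge. The determinant in the Itzykson–Zuber formula is $\det(e^{4\pi ikl/n})$. For even $n$ it has two equal rows, so the integral vanishes. For odd $n$ it has modulus $n^{n/2}$, and the integral has modulus

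$$\frac{n^{n^2/2}}{c_n(4\pi)^{n(n-1)/2}}=\exp\Big(\big(\tfrac34-\tfrac12\log4\pi\big)n^2+O(n)\Big).$$

Thus the free energy has no limit.

## 7 Conclusions

The complex Itzykson–Zuber integral of [1] is determined, up to a factor $e^{O(n)}$, by the droplet that screens the eigenvalues. The estimate holds for every complex matrix. Equivalently, every correlation function of the infinite Ginibre process is the Boltzmann factor of the screened energy, up to a bounded factor per point.

Three examples delimit the result. The error of order $n$ is attained. For matrices of norm at most one, the stability of the Hermitian free energy persists exactly up to coupling $1/4$. For pairs that are not adjoint, convergence of the spectra does not guarantee a limit. We have not determined the best constant $K_0$ or the term of order $n$.
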